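\documentclass{scrartcl}
\KOMAoptions{paper=letter}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wtwo}{\mathrm{W}[2]}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\title{The Approximability of\\ Weak Saddles in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weak saddles are an ordinal, set-valued solution concept for zero-sum games due to Shapley. Brandt, Brill, and Suksompong recently proved that finding one is $\NP$-hard. We show that, for every $\varepsilon>0$, it is $\NP$-hard even to distinguish games with $N$ actions whose weak saddles have at most $N^\varepsilon$ actions from games whose only weak saddle is the entire game. This holds for win-lose games and for symmetric win-lose-tie games in which each action ties with at most \emph{one} other action. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves approximation ratio $o(N)$, and for symmetric games with at most $d\ge1$ ties per action the optimal ratio is of order $N\log(d+1)/\log N$. We also find a weak saddle of a symmetric zero-sum game with $t$ off-diagonal ties in time $2^t$, up to a polynomial factor. The base $2$ is optimal under the Strong ETH.
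\end{abstract}

\section{Introduction}

\citet{Shap64} proposed to solve a zero-sum game by recommending a set of actions to each player. Two such sets form a \emph{weak generalized saddle point} (weak GSP) if each omitted action is weakly dominated by a recommended one as long as the opponent follows the recommendation. The inclusion-minimal weak GSPs are the \emph{weak saddles}. By the ordinal minimax theorem \citep{BBS16}, all weak saddles of a game have the same size, so they are the smallest weak GSPs. In symmetric zero-sum games without off-diagonal ties, a weak saddle can be found in polynomial time \citep{BBFH09,BrBr16}. The problem is $\NP$-hard for general two-player games \citep{BBFH11}, and \citet[Theorem~3]{BBS26} recently proved it $\NP$-hard for zero-sum games, even for win-lose games and for symmetric win-lose-tie games.

That theorem leaves two ways around the hardness. First, one could settle for a weak GSP that is small but not minimal. Second, one could hope that symmetric games remain easy when ties are rare; in the symmetric games of \citet{BBS26}, a constant fraction of all pairs of actions are tied. We determine how far each of these approaches can go. Throughout, $N$ is the total number of rows and columns.

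Our main result (Theorem~\ref{thm:main}) is that, unless $\Ptime=\NP$, no polynomial-time algorithm can find a weak GSP that omits even a single action, not even when the weak saddles are promised to have at most $N^\varepsilon$ actions. In particular, the size of weak saddles is $\NP$-hard to approximate within $N^{1-\varepsilon}$. The result holds for win-lose games and for symmetric win-lose-tie games with at most $N^\varepsilon$ ties, no two of which share an action.

We complement this with an algorithm for symmetric zero-sum games that branches only on ties (Theorem~\ref{thm:alg}). Together, the algorithm and the reductions give three tight bounds.
\begin{itemize}
\item In symmetric games with at most $d\ge1$ ties per action, approximation ratio $N\log(d+1)/\log N$ is achievable in polynomial time. Under ETH, no ratio of smaller order is, and ratio $o(N)$ is impossible for win-lose games (Theorem~\ref{thm:approx}).
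\item Symmetric games with $t$ ties can be solved in time $2^t$, up to a polynomial factor, and hence in polynomial time if $t=O(\log N)$. The bound $O(\log N)$ is optimal under ETH, and the base $2$ is optimal under the Strong ETH (Theorem~\ref{thm:ties}).
\item Finding a weak saddle is fixed-parameter tractable in its size if and only if $\FPT=\Wtwo$. The same condition characterizes when the trivial approximation ratio can be improved by a computable, nondecreasing, unbounded factor in polynomial time (Theorem~\ref{thm:w2}).
\end{itemize}
The results on symmetric win-lose-tie games also apply to minimal covering sets with respect to Richelson shading \citep{Dugg13}, by the correspondence established by \citet{BBS26}.

Our reductions start from the variable and clause actions of \citet{BBS26}. The new ingredients are a mechanism by which one violated clause forces \emph{every} action into the GSP and, in the symmetric case, an embedding into a regular tournament that removes all ties except those between alternative choices. Padding then creates the gap, as it does for minimum independent dominating sets \citep{Hall93,DFMR08}. Our algorithm follows those of \citet{BrFi08} and \citet{BBFH09}, which repeatedly add equilibrium actions of the subgame of undominated actions. What we add is the treatment of ties.

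\citet{BBS26} also announce several results without proof. Among them are an equivalence with maximum clique under metric reductions, the hardness of deciding whether a nontrivial weak saddle exists, and hardness when dominance requires a strict inequality. The last two follow from Theorem~\ref{thm:main}, but we claim no priority for them. The announcements do not concern approximation, parameterized complexity, or games with few ties, and we do not use them.

\section{Preliminaries}\label{sec:prelim}

Let $A=(a_{r,c})_{r\in\R,c\in\C}$ be the rational payoff matrix of the row player in a zero-sum game. Row $s$ \emph{dominates} row $r$ with respect to $C\subseteq\C$ if $a_{s,c}\ge a_{r,c}$ for all $c\in C$. Column $c$ dominates column $c'$ with respect to $R\subseteq\R$ if $a_{r,c}\le a_{r,c'}$ for all $r\in R$. Every action dominates itself. A nonempty product $R\times C$ is a \emph{weak GSP} if every row has a \emph{dominator} in $R$ with respect to $C$ and every column has a dominator in $C$ with respect to $R$. It is \emph{semistrict} if, for every action outside $R$ and $C$, the dominator can be chosen so that at least one of the inequalities is strict. The weak GSP $\R\times\C$ is \emph{trivial}, and a \emph{weak saddle} is an inclusion-minimal weak GSP.

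The \emph{size} of $R\times C$ is $|R|+|C|$, and the size of the game is $N=|\R|+|\C|$. All weak saddles of a game have the same size \citep{BBS16}, which we denote by $k^*$. An algorithm has \emph{ratio} $\rho$ if it always returns a weak GSP of size at most $\rho(N)\,k^*$. Returning the trivial GSP achieves ratio $N/2$.

A \emph{win-lose game} has payoffs in $\{0,1\}$. A game is \emph{symmetric} if $\R=\C=\A$ and $A$ is skew-symmetric. A \emph{tie} of a symmetric game is a pair $\{x,y\}$ of distinct actions with $a_{x,y}=0$, and the \emph{tie degree} is the largest number of ties that contain a common action. Symmetric games with payoffs in $\{-1,0,1\}$ are called \emph{symmetric win-lose-tie games} or \emph{weak tournaments}; here $x$ \emph{beats} $y$ if $a_{x,y}=1$. A \emph{regular tournament} is a weak tournament without ties in which each action beats exactly half of the others. There is one of every odd order: arrange the actions in a cycle and let each beat the half that follows it.

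In a symmetric game, we call $S\subseteq\A$ \emph{stable} if $S\times S$ is a weak GSP, i.e., if every action is dominated with respect to $S$ by an action in $S$. The weak saddles are exactly the products $X\times Y$ of two minimal stable sets \citep[Proposition~1]{BBS26}. Hence every minimal stable set has $k^*/2$ elements. A probability vector $\pi$ on $\A$ is \emph{optimal} if $A\pi\le0$. An optimal vector always exists and can be computed by linear programming.

The \emph{Exponential Time Hypothesis} (ETH) says that, for some $\delta>0$, \prob{3-Sat} with $v$ variables cannot be decided in time $O(2^{\delta v})$. The \emph{Strong ETH} (SETH) implies that \prob{Sat} cannot be decided in time $O^*((2-\varepsilon)^v)$ for any $\varepsilon>0$ \citep{ImPa01}. The notation $O^*$ hides factors polynomial in the input length, and logarithms are binary.

\section{Results}\label{sec:results}

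We begin with the upper bound, since its key lemma is also needed for the symmetric reduction. We then give the two reductions and derive the lower bounds from them.

Both reductions start from \prob{ColorfulHittingSet}. An instance $\I$ consists of disjoint nonempty \emph{groups} $L_1,\dots,L_n$, whose union $L$ is the set of \emph{literals}, and \emph{clauses} $K_1,\dots,K_m\subseteq L$. A \emph{transversal} contains exactly one literal from each group, and a \emph{solution} is a transversal that meets every clause. \prob{Sat} is the special case in which every group has two literals.

With parameter $n$, the problem is equivalent to \prob{HittingSet}, and thus $\Wtwo$-complete \citep{DoFe99}. In one direction, use $n$ copies of the ground set as groups. In the other, add the groups to the clauses and ask for a hitting set of size $n$.

An instance is \emph{normal} if $n\ge2$, every group has at least two literals, and no clause contains a group or another clause. Every instance can be made normal without changing its solvability, by adding literals and groups that occur in no clause and deleting redundant clauses.

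\subsection{Symmetric Games with Few Ties}

In the absence of ties, every stable set contains the support of every optimal vector \citep[see][]{DuLa99,BBFH09}. With ties this fails, but a stable set can miss such an action only by containing one that ties with it.

\begin{lemma}\label{lem:tie}
Let $S$ be a stable set of a symmetric zero-sum game, and let $u$ be in the support of an optimal vector $\pi$. Then $S$ contains $u$ or an action that ties with $u$. In particular, the only stable set of a regular tournament is the set of all actions.
\end{lemma}

\begin{proof}
By a theorem of \citet{Tuck56}, for every skew-symmetric matrix $M$ there is a vector $x\ge0$ such that $Mx\ge0$ and all entries of $x+Mx$ are positive. Applied to the restriction of $-A$ to $S\times S$, this gives a probability vector $\sigma$ supported in $S$ such that, for all $s\in S$,
\[
(A\sigma)_s\le0,\qquad\text{and}\qquad \sigma_s>0\ \text{ whenever }\ (A\sigma)_s=0.
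\]
Since every action has a dominator in $S$, we have $A\sigma\le0$. On the other hand, $\pi^{\top}A\sigma=-\sigma^{\top}A\pi\ge0$, so $(A\sigma)_u=0$.

Let $s\in S$ be a dominator of $u$. Then $0=(A\sigma)_u\le(A\sigma)_s\le0$. It follows that $\sigma_s>0$ and that $u$ and $s$ yield the same payoff against every action in the support of $\sigma$. Hence $a_{u,s}=a_{s,s}=0$.

For the last statement, note that the uniform vector is optimal in a regular tournament.
\end{proof}

\paragraph{The search tree.} Each node is a pair $(X,D)$ of a set $X$ of selected actions and a set $D$ of discarded actions. The root is $(\emptyset,\emptyset)$. At a node $(X,D)$, let $U$ be the set of actions outside $D$ that are not dominated with respect to $X$ by an action in $X$. Note that $U$ is disjoint from $X\cup D$.

If $U=\emptyset$, the node is a leaf. Otherwise, compute an optimal vector of the subgame on $U$ and pick an action $u$ in its support. The children of the node are
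\[
(X\cup\{u\},\,D)\qquad\text{and}\qquad(X\cup\{s\},\,D\cup\{u\})\quad\text{for each $s\in U$ that ties with $u$.}
\]
The nodes at depth $j$ satisfy $|X|=j$.

\begin{lemma}\label{lem:tree}
For every minimal stable set $S$, the search tree has a leaf $(X,D)$ with $X=S$. If the game has $t$ ties and tie degree at most $d$, then there are at most $\min\{2^t,(d+1)^j\}$ nodes at depth $j$.
\end{lemma}

\begin{proof}
Call a node \emph{consistent} if $X\subseteq S$ and $D\cap S=\emptyset$. The root is consistent.

Consider a consistent node with $U\neq\emptyset$. Let $y\in U$, and let $s\in S$ dominate $y$ with respect to $S$, and hence with respect to $X$. Then $s\notin D$. Moreover, no action in $X$ dominates $s$ with respect to $X$, since it would dominate $y$ as well. Thus $s\in U$, which shows that $S\cap U$ is stable in the subgame on $U$. By Lemma~\ref{lem:tie}, either $u\in S$, or $u\notin S$ and some $s\in S\cap U$ ties with $u$. In both cases, the node has a consistent child.

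Hence there is a consistent leaf $(X,D)$. At this leaf, every action of $S$ is dominated with respect to $X$ by an action of $X$. Since $S$ is stable and $X\subseteq S$, the same holds for all actions. Thus $X$ is stable, and $X=S$ by minimality.

Each node has at most $d+1$ children, which gives the bound $(d+1)^j$. For the other bound, let $\mu$ be the number of ties that are disjoint from $X\cup D$. If $u$ ties with $e$ actions of $U$, then the node has $e+1$ children, and $\mu$ is smaller by at least $e$ at each of them. Since $(e+1)2^{\mu-e}\le2^\mu$, induction shows that the subtree of the node has at most $2^\mu$ leaves. The whole tree therefore has at most $2^t$ leaves, and so at most $2^t$ nodes at any depth.
\end{proof}

\begin{theorem}\label{thm:alg}
In a symmetric zero-sum game with $t$ ties and tie degree at most $d$, all minimal stable sets, and in particular a weak saddle, can be found in time $O^*(\min\{2^t,(d+1)^{k^*/2}\})$.
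\end{theorem}

\begin{proof}
Generate the tree level by level, and stop after the first level that contains a node whose set $X$ is stable. By Lemma~\ref{lem:tree}, this level has depth $k^*/2$ and contains every minimal stable set. Conversely, every stable set of cardinality $k^*/2$ is minimal. Each node is processed in polynomial time.
\end{proof}

\subsection{Win-Lose Games}

For a row $r$ of a win-lose game, let $O(r)$ be the set of columns in which $r$ has a $0$. Row $s$ dominates row $r$ with respect to $C$ if and only if $O(s)\cap C\subseteq O(r)$. Column $c$ dominates column $c'$ with respect to $R$ if and only if every row of $R$ with a $0$ at $c'$ has a $0$ at $c$. We use the following observation.

\begin{lemma}[{\citealp[Lemma~1]{BBS26}}]\label{lem:hit}
If every row of a win-lose game contains a $0$ and $R\times C$ is a weak GSP, then $C$ meets $O(r)$ for every row $r$.
\end{lemma}

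\begin{proof}
Take a dominator $s\in R$ of $r$, a column $c'\in O(s)$, and a dominator $c\in C$ of $c'$. Then $a_{r,c}\le a_{s,c}\le a_{s,c'}=0$.
\end{proof}

\paragraph{The game $B_\I$.} Let $\I$ be a normal instance, let $P_0$ be any set of at least three \emph{padding rows}, and let $P=P_0\cup\{p_\ell:\ell\in L\}$. The rows of $B_\I$ are the \emph{group rows} $\nu_1,\dots,\nu_n$, a further row $\nu_0$, the \emph{clause rows} $\kappa_1,\dots,\kappa_m$, and the elements of $P$. The columns are the literals, two columns $g$ and $h$, and the elements of $Q=\{q_p:p\in P\}$. The zeros are given by
\begin{align*}
O(\nu_i)&=L_i \quad (i\in[n]), & O(p)&=\{g,h,q_p\}\quad(p\in P_0),\\
O(\nu_0)&=\{h\}\cup Q, & O(p_\ell)&=\{g,h,q_{p_\ell},\ell\}\quad(\ell\in L),\\
O(\kappa_j)&=K_j\cup\{g\}\cup Q\quad(j\in[m]).
\end{align*}
The game has size $n+m+|L|+3+2|P|$ and is depicted in Figure~\ref{fig:B}.

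\begin{figure}[tb]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $L$ & $g$ & $h$ & $Q$\\
\midrule
$\nu_i$ ($i\in[n]$) & $0$ on $L_i$ & $1$ & $1$ & $1$\\
$\kappa_j$ & $0$ on $K_j$ & $0$ & $1$ & $0$\\
\addlinespace
$\nu_0$ & $1$ & $1$ & $0$ & $0$\\
$p\in P_0$ & $1$ & $0$ & $0$ & $0$ at $q_p$\\
$p_\ell$ & $0$ at $\ell$ & $0$ & $0$ & $0$ at $q_{p_\ell}$\\
\bottomrule
\end{tabular}
\caption{The game $B_\I$. All entries not specified are $1$. If $\I$ encodes a formula, the group and clause rows restricted to $L$ form the win-lose game of \citet{BBS26}.}
\label{fig:B}
\end{figure}

A solution yields a weak GSP whose size depends only on $n$.

\begin{lemma}\label{lem:Byes}
If $\I$ has a solution, then $B_\I$ has a semistrict GSP of size $3n+3$.
\end{lemma}

\begin{proof}
Let $T=\{\ell_1,\dots,\ell_n\}$ be a solution with $\ell_i\in L_i$, and put
\[
R=\{\nu_0,\dots,\nu_n\}\cup\{p_\ell:\ell\in T\},\qquad C=T\cup\{g,h\}.
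\]
Within $C$, the only zero of $\nu_0$ is at $h$, and the only zero of $\nu_i$ is at $\ell_i$. Every row in $P$ has zeros at $h$ and $g$, so it is dominated by $\nu_0$. Row $\kappa_j$ has zeros at some $\ell_i$ and at $g$, so it is dominated by $\nu_i$.

Within $R$, a literal in $L_i\setminus T$ has a zero only at $\nu_i$, whereas $\ell_i$ has zeros at $\nu_i$ and $p_{\ell_i}$. A column in $Q$ has zeros only at $\nu_0$ and at most one row of $R\cap P$, whereas $h$ has zeros at $\nu_0$ and all $n\ge2$ rows of $R\cap P$. In each of the four cases, the dominance involves a strict inequality.
\end{proof}

Without a solution, no action can be omitted.

\begin{lemma}\label{lem:Bno}
If $\I$ has no solution, then the only weak GSP of $B_\I$ is the trivial one.
\end{lemma}

\begin{proof}
Let $R\times C$ be a weak GSP. All dominators below are taken in $R$ or $C$. By Lemma~\ref{lem:hit}, $C$ meets every group. We use two consequences repeatedly.
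\begin{itemize}
\item[(a)] A group row $\nu_i$ can only dominate rows that have a zero in $L_i$.
\item[(b)] If $g\in C$, then $\nu_0\in R$. Indeed, a dominator of $\nu_0$ then has a $1$ at $g$, and by (a) it is not a group row.
\end{itemize}

\emph{Step 1: $h\in C$.} Suppose not, and let $c\in C$ be a dominator of $h$. Since $C$ meets $O(\nu_0)$, it contains some $q\in Q$. At least two rows $p\in P_0$ satisfy $q_p\neq q$. A dominator $r$ of such a row $p$ has a $1$ at $q$ and is not a group row, so $r\in P$. Thus $r$ has a zero at $h$, and hence at $c$, which gives $c\in O(r)\cap C\subseteq O(p)$. As this holds for two different padding rows, $c\in\{g,h\}$, and so $c=g$. By (b), $\nu_0\in R$. But $\nu_0$ has a $0$ at $h$ and a $1$ at $g$, so $g$ does not dominate $h$, a contradiction.

\emph{Step 2: $R$ contains a clause row $\kappa$.} The set $C$ contains a transversal $T$, which misses some clause $K_j$. Row $\kappa_j$ has no zero in $T\cup\{h\}\subseteq C$, and only clause rows share this property. Its dominator is therefore a clause row.

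\emph{Step 3: every $p\in P$ has a zero in $C\setminus\{g,h\}$.} Otherwise, a dominator $r$ of $p$ satisfies $O(r)\cap C\subseteq\{g,h\}$. Then $r$ is not a group row, so it has a zero at some $q\in Q$. A dominator of $q$ has zeros at both $r$ and $\kappa$, so it must be $g$. By (b), $\nu_0\in R$. But $\nu_0$ has a $0$ at $q$ and a $1$ at $g$, a contradiction.

\emph{Step 4: $R$ contains $P_0$ and all group rows.} By Step~3, no row of $P$ dominates another row of $P$, and $C$ contains $q_p$ for all $p\in P_0$. Row $\nu_0$ and the clause rows have zeros in all of these at least three columns, so they dominate neither a row of $P$ nor a group row. Rows of $P$ do not dominate group rows, because $h\in C$. Together with (a), this shows that each padding row and each group row is dominated only by itself.

\emph{Step 5: $L\subseteq C$ and $P\subseteq R$.} Let $\ell\in L_i$. By (a) and the argument in Step~4, a dominator of $p_\ell$ is $p_\ell$ or $\nu_i$. In the first case, $\ell\in C$ because no other column has zeros at both $\nu_i$ and $p_\ell$. In the second case, $C\cap L_i=\{\ell\}$. Hence $L\subseteq C$. Since $|L_i|\ge2$, the second case cannot occur after all, and $P\subseteq R$.

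\emph{Step 6: the remaining actions.} Column $g$ is the only one with zeros at $\kappa$ and at all padding rows. Thus $g\in C$, and $\nu_0\in R$ by (b). For $p\in P$, column $q_p$ is the only one with zeros at $\nu_0$, $p$, and $\kappa$, so $Q\subseteq C$. Finally, a dominator of $\kappa_j$ has a $1$ at $h$. It is therefore a group row $\nu_i$ with $L_i\subseteq K_j$ or a clause row $\kappa_{j'}$ with $K_{j'}\subseteq K_j$. Since $\I$ is normal, it is $\kappa_j$.
\end{proof}

\subsection{Symmetric Win-Lose-Tie Games}

The symmetric construction uses a regular tournament in which the groups take the place of single actions. Lemma~\ref{lem:tie} then forces every stable set to contain a copy of this tournament.

\paragraph{The tournament $H$.} The actions of $H$ are $\nu_i$, $\lambda_i$, and $\omega_i$ for $i\in\{0,\dots,2n\}$. Among actions with the same letter, the one with index $i$ beats those with indices $i+1,\dots,i+n$ modulo $2n+1$. For all $i$ and all $j\neq i$,
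\begin{align*}
&\nu_i\text{ beats }\lambda_j, &&\lambda_i\text{ beats }\omega_j, &&\omega_i\text{ beats }\nu_j,\\
&\lambda_i\text{ beats }\nu_i, &&\omega_i\text{ beats }\lambda_i, &&\nu_i\text{ beats }\omega_i.
\end{align*}
Each action beats $n+2n+1$ of the other $6n+2$ actions, so $H$ is regular.

\paragraph{The game $W_\I$.} Let $\I$ be a normal instance. We modify $H$ in three stages.
\begin{enumerate}
\item For each $i\in[n]$, replace $\lambda_i$ with the literals in $L_i$. These tie with each other and inherit the index and all other outcomes of $\lambda_i$. Let $F$ be the set of the $5n+3$ actions of $H$ that are not replaced, let $\Lambda=\{\lambda_0,\lambda_{n+1},\dots,\lambda_{2n}\}$, and write $h=\lambda_0$. Note that $h$ beats every literal.
\item Add a regular tournament on a set $Z$ of any odd cardinality $|Z|\ge|L|$, and fix distinct actions $z_\ell\in Z$ for $\ell\in L$. Every $z\in Z$ loses against $h$. Against the other actions in $F\cup L$, it has the same outcomes as $h$, except that $z_\ell$ loses against $\ell$.
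\item Add \emph{clause actions} $\kappa_1,\dots,\kappa_m$. Action $\kappa_j$ beats the actions in $\Lambda\cup(L\setminus K_j)$ and the actions $\kappa_{j'}$ with $j'>j$. It loses against all others.
\end{enumerate}
The resulting weak tournament $W_\I$ has $5n+3+|L|+m+|Z|$ actions. Its only ties are the pairs of literals from the same group.

\begin{lemma}\label{lem:Wyes}
If $\I$ has a solution, then $W_\I$ has a semistrict GSP of size $14n+6$.
\end{lemma}

\begin{proof}
Let $T=\{\ell_1,\dots,\ell_n\}$ be a solution with $\ell_i\in L_i$, and let $X=F\cup T\cup\{z_\ell:\ell\in T\}$. Then $|X|=7n+3$. We show that $X\times X$ is a semistrict GSP; by symmetry, it suffices to consider rows.
\begin{itemize}
\item A literal in $L_i\setminus T$ yields the same payoffs as $\ell_i$ against $F\cup T$, and it loses against all of $X\cap Z$. It is dominated by $\ell_i$, with a strict inequality at $z_{\ell_i}$.
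\item An action in $Z\setminus X$ does no better than $h$ against $F\cup T$, and $h$ beats all of $Z$. It is dominated by $h$, with a strict inequality at $h$.
\item For a clause action $\kappa_j$, choose $\ell_i\in T\cap K_j$. The actions of $X$ against which $\kappa_j$ does not lose lie in $\Lambda\cup(T\setminus\{\ell_i\})$, and $\nu_i$ beats all of these. So $\kappa_j$ is dominated by $\nu_i$, with a strict inequality at $\nu_i$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:Wno}
If $\I$ has no solution, then the only weak GSP of $W_\I$ is the trivial one.
\end{lemma}

\begin{proof}
Every weak GSP contains a product of two stable sets, so it suffices to show that every stable set $S$ contains all actions. A dominator of an action $y$ must beat every action of $S$ that $y$ beats. We combine this with two properties of $W_\I$.
\begin{itemize}
\item[(a)] \emph{For any transversal $T$, only clause actions can beat all of $\Lambda\cup T$.} The set $\Lambda\cup T$ has one action of each index. Action $\nu_i$ loses against the one with index $i$, and $\omega_i$ loses against the others. An action in $\Lambda\cup L$ yields $0$ against the one with its own index. The actions in $Z$ lose against $h$.
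\item[(b)] \emph{Let $\Omega_i=\{\omega_j:j\neq i\}$. The actions that beat all of $\Omega_0$ are those in $\{h\}\cup Z$, and for $i\in[n]$, the actions that beat all of $\Omega_i$ are those in $L_i$.} Indeed, $|\Omega_i|=2n$. Among $\omega_0,\dots,\omega_{2n}$, each $\nu_j$ beats one action, each $\omega_j$ beats $n$, and the clause actions beat none. An action in $\Lambda\cup L$ with index $j$ beats exactly those in $\Omega_j$, and an action in $Z$ beats exactly those in $\Omega_0$.
\end{itemize}

For any transversal $T$, the set $F\cup T$ induces a copy of $H$. Against the uniform vector on this set, the actions in $F\cup L$ yield $0$, and the actions in $Z$ yield less than $h$. A clause action beats at most $2n+1$ of its $6n+3$ elements and loses against the rest. The uniform vector on $F\cup T$ is therefore optimal. By Lemma~\ref{lem:tie}, $S$ contains $F$ and meets every group.

Now choose a transversal $T\subseteq S$. It misses some clause $K_j$, so $\kappa_j$ beats all of $\Lambda\cup T\subseteq S$. By (a), $S$ contains a clause action $\kappa$.

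Every $z\in Z$ beats $\kappa$ and all of $\Omega_0$. Since $h$ loses against $\kappa$, property (b) shows that every dominator of $z$ lies in $Z$. Hence $S\cap Z$ is stable in the regular tournament on $Z$, and Lemma~\ref{lem:tie} gives $Z\subseteq S$.

A literal $\ell\in L_i$ beats $z_\ell$ and all of $\Omega_i$. By (b), no other action does so. Hence $L\subseteq S$.

Finally, consider any clause action $\kappa_j$. Since $K_j$ contains no group, some transversal is disjoint from $K_j$. By (a), a dominator of $\kappa_j$ is a clause action $\kappa_{j'}$. It beats all of $L\setminus K_j$, so $K_{j'}\subseteq K_j$, and $j'=j$ because $\I$ is normal. Thus $S$ contains all actions.
\end{proof}

\subsection{Lower Bounds}

The bounds in Lemmas~\ref{lem:Byes} and~\ref{lem:Wyes} do not depend on $|P_0|$ or $|Z|$. We can therefore make the games as large as we like.

\begin{proposition}\label{prop:red}
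Given a normal instance $\I$ and an even integer $N\ge15(|L|+m)$, one can construct, in time polynomial in $N$, a win-lose game and a weak tournament, both of size $N$, with the following properties.
\begin{itemize}
\item[(i)] If $\I$ has a solution, then both games have a semistrict GSP of size at most $24n$.
\item[(ii)] If $\I$ has no solution, then neither game has a nontrivial weak GSP.
\item[(iii)] The ties of the weak tournament are the pairs of literals from the same group and at most one further pair, which is disjoint from these.
\end{itemize}
\end{proposition}

\begin{proof}
We use $B_\I$ and $W_\I$, choosing $|P_0|$ and $|Z|$ so that the size is $N$. If parity prevents this for one of the games, we first add a group of two new literals that occur in no clause. This preserves normality and solvability. It changes $n+|L|$ by $3$ and $5n+|L|$ by $7$, and thus corrects the parity.

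Since $4\le2n\le|L|$, the requirements $|P_0|\ge3$ and $|Z|\ge|L|$ can be met, even after this addition, whenever $N\ge9|L|+2m+24$. This follows from $N\ge15(|L|+m)$. The three properties now follow from the constructions, Lemmas~\ref{lem:Byes} to~\ref{lem:Wno}, and the inequality $14(n+1)+6\le24n$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, it is $\NP$-hard under many-one reductions to distinguish between
\begin{itemize}
\item[(i)] zero-sum games of size $N$ that have a semistrict GSP of size at most $N^\varepsilon$, so that $k^*\le N^\varepsilon$, and
\item[(ii)] zero-sum games of size $N$ whose only weak GSP is the trivial one, so that $k^*=N$.
\end{itemize}
This holds for win-lose games, and for symmetric win-lose-tie games with tie degree $1$ and at most $N^\varepsilon$ ties. In particular, it is $\NP$-hard to find a nontrivial weak GSP of such a game under the promise that $k^*\le N^\varepsilon$. For win-lose games and for symmetric win-lose-tie games with tie degree $1$, it is $\NP$-hard to approximate $k^*$ within a factor of $N^{1-\varepsilon}$.
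\end{theorem}

\begin{proof}
Write a \prob{Sat} instance as a normal instance with $n$ groups of two literals each. Apply Proposition~\ref{prop:red} with $N=\max\{16(|L|+m),(24n)^{\lceil1/\varepsilon\rceil}\}$, which is even and polynomial in the size of the formula. The weak tournament has at most $n+1\le N^\varepsilon$ ties, and they are pairwise disjoint. This proves the first claim.

An algorithm that finds a nontrivial weak GSP in case (i) distinguishes the two cases, since its output can be verified. An approximation within $N^{1-\varepsilon}$ distinguishes the two cases obtained for $\varepsilon/2$.
\end{proof}

Because case (i) provides a semistrict GSP and case (ii) excludes all nontrivial weak GSPs, the theorem holds equally for the saddles of \citet{BBFH11} that require a strict inequality. For win-lose games it also extends to weak dominance by mixed strategies \citep{DuLe01}: if a mixed strategy weakly dominates an action in such a game, then so does each action in its support.

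With superpolynomial padding, the same games determine the optimal order of the approximation ratio. The proof uses the standard device of merging variables into blocks \citep[see, e.g.,][]{PaWi10}.

\begin{theorem}\label{thm:approx}
Let $d=d(N)$ be an integer with $1\le d\le N$ that is computable in time polynomial in $N$, and let $\rho_d(N)=N\log(d+1)/\log N$.
\begin{itemize}
\item[(i)] There is a polynomial-time algorithm with ratio $\rho_d$ for symmetric zero-sum games with tie degree at most $d$.
\item[(ii)] Under ETH, no polynomial-time algorithm has ratio $o(\rho_d)$ for symmetric win-lose-tie games with tie degree at most $d$, or ratio $o(N)$ for win-lose games.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), run the algorithm of Theorem~\ref{thm:alg} only up to depth $\log N/\log(d+1)$. By Lemma~\ref{lem:tree}, each of these levels has at most $N$ nodes. If a stable set is found, we obtain a weak saddle. Otherwise, $k^*>\log N/\log(d+1)$, and the trivial GSP has size $N\le\rho_d(N)\,k^*$.

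For (ii), suppose that a polynomial-time algorithm has ratio $\rho=o(\rho_d)$ on the weak tournaments in question. Fix $\delta\in(0,1/2)$, and consider a \prob{3-Sat} formula with $v$ variables and $O(v^3)$ clauses, where $v$ is sufficiently large. Let
\[
w=\lceil\delta v\rceil,\qquad N=4^w,\qquad b=\min\{\lfloor\log(d(N)+1)\rfloor,\,w\}.
\]
Then $b\ge1$. We also have $\log(d+1)\le3b$, since $\log(d+1)\le2\lfloor\log(d+1)\rfloor$ and $\log(d+1)\le2w+1$.

Partition the variables into $n=\lceil v/b\rceil$ blocks of at most $b$ variables. Let $L_i$ be the set of assignments to the $i$th block, replace each clause with the set of block assignments that satisfy it, and delete redundant clauses. This gives a normal instance that has a solution if and only if the formula is satisfiable. Since $|L|+m=O(v2^w+v^3)$, Proposition~\ref{prop:red} applies with our choice of $N$. The resulting weak tournament has tie degree at most $2^b-1\le d$.

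If the formula is satisfiable, then $v\le\log N/(2\delta)$ gives
\[
k^*\le24n\le\frac{48v}{b}\le\frac{72\log N}{\delta\log(d+1)}=\frac{72}{\delta}\cdot\frac{N}{\rho_d(N)}.
\]
Thus $\rho(N)\,k^*<N$ for large $v$, and the algorithm returns a nontrivial weak GSP. If the formula is unsatisfiable, it cannot do so. This decides \prob{3-Sat} in time $O(N^c)=O(2^{2c\delta v})$, where $c$ does not depend on $\delta$. As $\delta$ was arbitrary, ETH fails.

For win-lose games, use the same argument with $d(N)=N$ and the win-lose game of Proposition~\ref{prop:red}.
\end{proof}

The dependence of Theorem~\ref{thm:alg} on the number of ties is optimal as well.

\begin{theorem}\label{thm:ties}
A weak saddle of a symmetric zero-sum game with $t$ ties can be found in time $O^*(2^t)$, which is polynomial if $t=O(\log N)$. The following hold even for symmetric win-lose-tie games with tie degree $1$.
\begin{itemize}
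\item[(i)] Under SETH, no algorithm finds a weak saddle in time $O^*((2-\varepsilon)^t)$ for any $\varepsilon\in(0,1)$.
\item[(ii)] Under ETH, if $\theta(N)/\log N\to\infty$, then no polynomial-time algorithm finds a weak saddle in all games with $t\le\theta(N)$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:alg}. For a formula with $v$ variables, Proposition~\ref{prop:red} gives a weak tournament with at most $v+1$ pairwise disjoint ties. Its weak saddles are nontrivial if and only if the formula is satisfiable. Taking $N$ polynomial in the size of the formula proves (i).

For (ii), fix $\delta>0$, start from a \prob{3-Sat} formula, and take $N=4^{\lceil\delta v\rceil}$. For large $v$, this choice is admissible in Proposition~\ref{prop:red} and satisfies $v+1\le\theta(N)$. A polynomial-time algorithm would thus decide \prob{3-Sat} in time $O(2^{2c\delta v})$ for every $\delta>0$, with $c$ independent of $\delta$.
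\end{proof}

Finally, the assumption needed to rule out sublinear ratios can be identified exactly, provided that the improvement over the trivial ratio is computable. The step from (ii) to (iii) below is the familiar technique of running a parameterized algorithm with a clock \citep[see][]{Marx08}.

\begin{theorem}\label{thm:w2}
Let $\mathcal{G}$ be the class of all zero-sum games, of win-lose games, or of symmetric win-lose-tie games. The following are equivalent.
\begin{itemize}
\item[(i)] $\FPT=\Wtwo$.
\item[(ii)] For some computable $f$, a weak saddle of any game in $\mathcal{G}$ can be found in time $O^*(f(k^*))$.
\item[(iii)] For some computable, nondecreasing, unbounded $\gamma$, there is a polynomial-time algorithm with ratio $N/\gamma(N)$ on $\mathcal{G}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then \prob{ColorfulHittingSet} is fixed-parameter tractable in $n$, and a solution can be found by fixing one literal at a time. Given a game and $\alpha,\beta\ge1$, we encode the search for rows $r_1,\dots,r_\alpha$ and columns $c_1,\dots,c_\beta$, not necessarily distinct, that form a weak GSP. For each $(i,j)\in[\alpha]\times[\beta]$, let the group $L_{i,j}$ be a copy of $\R\times\C$. Each of the following conditions on a transversal is a single clause.
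\begin{itemize}
\item For all $i$, all $j\ne j'$, and each row $r$: the pair chosen in $L_{i,j}$ has a row other than $r$, or the pair chosen in $L_{i,j'}$ has row $r$.
\item For each row $r$ and each map $\phi\colon[\alpha]\to[\beta]$: for some $i$, the pair $(s,c)$ chosen in $L_{i,\phi(i)}$ satisfies $a_{s,c}\ge a_{r,c}$.
\end{itemize}
We add the analogous clauses for columns. The clauses of the first kind hold if and only if the chosen pairs have the form $(r_i,c_j)$. A row $r$ is dominated by none of the $r_i$ if and only if some $\phi$ satisfies $a_{r_i,c_{\phi(i)}}<a_{r,c_{\phi(i)}}$ for all $i$, and likewise for columns. Hence the solutions correspond to the weak GSPs with at most $\alpha$ rows and at most $\beta$ columns. For $k=\alpha+\beta$, the instance has at most $k^2$ groups and size $k^{O(k)}N^{O(1)}$. Trying all pairs $(\alpha,\beta)$ in order of increasing sum, we first succeed at $k=k^*$ and obtain a weak saddle. This proves (ii).

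Assume (ii), with running time $f(k^*)|A|^c$, where $|A|$ is the input length. We may assume that $f$ is increasing and $f(k)>k$. Run the algorithm for $N|A|^c$ steps, and return the trivial GSP if it has not finished. In that case, $k^*\ge\gamma(N):=\min\{k\ge1:f(k)>N\}$. Since $\gamma(N)\le N$, the ratio is at most $N/\gamma(N)$ in both cases, which proves (iii).

Assume (iii). Given a normal instance with $n$ groups, compute the least $N_0$ with $\gamma(N_0)>24n$. Apply Proposition~\ref{prop:red} with the least even $N\ge\max\{N_0,15(|L|+m)\}$ to obtain a game in $\mathcal{G}$. If the instance has a solution, the algorithm returns a weak GSP of size at most $24nN/\gamma(N)<N$. Otherwise, it returns the trivial GSP. Since $N_0$ depends only on $n$, this is a fixed-parameter algorithm for \prob{ColorfulHittingSet}, which proves (i).
\end{proof}

\end{document}
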